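\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}

\title{Every polyhedral regularizer can be completed\\ to one that recovers all of its patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral regularizers, such as Lasso, Fused Lasso or SLOPE, reliably recover the pattern of a signal only under an irrepresentability condition. Hejn\'y, Wallin, Bogdan and Kos showed that Fused Lasso violates this condition even for independent regressors, and repaired it by making its weights concave. For other penalties and covariances, no choice of weights need work. We prove that a repair is nevertheless always possible. For every polyhedral penalty and every positive definite covariance, in every dimension, one can add a second polyhedral penalty so that the sum satisfies the irrepresentability condition at every signal. The resulting one-step convex estimator recovers all of its own patterns, and hence those of the original penalty. Along its regularization path the patterns are nested, and there are at most $p$ breakpoints. The covariance need not be known.

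In geometric terms, every polytope is a Minkowski summand of a perfectly centered polytope. The proof constructs weighted well-centered triangulations of uniform quality on arbitrary compact Riemannian complexes. It gives no useful bound on the size of the new penalty.
\end{abstract}

\section{Introduction}

We observe $y=X\beta^0+\varepsilon$. The rows of $X\in\R^{n\times p}$ are i.i.d.\ and centered with positive definite covariance $C$. The noise is independent of $X$, with i.i.d.\ centered entries of finite variance. We keep $p$ fixed, let $n\to\infty$, and study
\begin{equation}\label{estimator}
\hat\beta_n=\underset{\beta\in\R^p}{\operatorname{argmin}}\ \tfrac12\|y-X\beta\|_2^2+\alpha\sqrt n\,f(\beta),
\qquad f(\beta)=\max\{v_1^T\beta,\dots,v_k^T\beta\}.
\end{equation}
We call such an $f$ a \emph{polyhedral penalty}. Its \emph{pattern} $I_f(\beta)$ is the set of indices attaining the maximum. For Lasso this records the signs of $\beta$, for Fused Lasso also the signs of the jumps, and for SLOPE the signs and the ranks of the absolute values. The \emph{pattern space} $\langle U_\beta\rangle$ is spanned by the vectors having the same pattern as $\beta$.

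Recovery of the pattern is governed by the irrepresentability condition \cite{ZY,VPF,GSST,HWBK}
\begin{equation}\label{IC}
C\langle U_{\beta^0}\rangle\cap\ri\partial f(\beta^0)\neq\emptyset ,
\end{equation}
where $\ri$ denotes the relative interior. By \cite[Theorem 3.5 and Corollary 3.7]{HWBK}, the probability of recovery has a limit, which depends on $\beta^0$ only through its pattern. Under \eqref{IC} there is $c>0$ with
\begin{equation}\label{recovery}
\lim_{n\to\infty}\mathbb P[I_f(\hat\beta_n)=I_f(\beta^0)]\ge1-2e^{-c\alpha^2}.
\end{equation}
Without \eqref{IC}, the limit does not tend to one as $\alpha\to\infty$.

Since $\beta^0$ is unknown, one wants \eqref{IC} to hold at every signal. The usual remedies leave the class \eqref{estimator}. They use weights that depend on the response \cite{Zou}, precondition the loss \cite{JR}, or threshold an initial estimate \cite{GSST}. Hejn\'y, Wallin, Bogdan and Kos \cite[Proposition 4.4]{HWBK} found a remedy inside the class. For $C=\mathbb I$, Fused Lasso satisfies \eqref{IC} everywhere once its fusion weights are strictly concave and its sparsity weight is large enough. This raises the question of which penalties can be repaired, and for which covariances. Changing the weights is not enough, even for Lasso with $p=3$ (Example~\ref{ex:lasso}). Our main result is that adding a penalty always is.

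\begin{theorem}\label{main}
Let $h$ be a polyhedral penalty on $\R^p$ and let $C$ be positive definite. There is a polyhedral penalty $\tilde h$ such that $f=h+\tilde h$ is a norm with the following properties.
\begin{itemize}
\item[i)] The pattern $I_f(\beta)$ determines the pattern $I_h(\beta)$.
\item[ii)] Condition \eqref{IC} holds at every $\beta^0\in\R^p$, for $C$ and for all covariances in a neighborhood of $C$.
\end{itemize}
\end{theorem}

The difficulty is that the requirement refers to the penalty being constructed. A term added to repair one pattern creates new patterns, which must satisfy \eqref{IC} too, and this process has to stop after finitely many terms.

A polytope is \emph{perfectly centered} if the relative interior of every face meets that of its normal cone \cite{Broadie,FW}. For $C=\mathbb I$, the polytope $\partial f(0)=\partial h(0)+\partial\tilde h(0)$ that we construct has this property. So every polytope is a Minkowski summand of a perfectly centered one. In contrast, Dobbins \cite{Dobbins} showed that some polytopes are not even combinatorially equivalent to a perfectly centered polytope.

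The problem is also related to Hadwiger's conjecture \cite{Hadwiger,BKKS} that every simplex can be dissected into orthoschemes, that is, simplices with a path of pairwise orthogonal edges through all vertices. Indeed, our construction dissects every cone of constant pattern into cones over spherical orthoschemes. The Euclidean conjecture was recently proved in \cite{ortho}, by treating thin simplices by induction on the dimension. A dissection does not suffice here: our cells lie on a sphere, meet face to face, and must carry a single convex function. We do not use \cite{ortho}.

The cells we need are weighted well-centered simplices, familiar from mesh generation \cite{VanderZee,HOT}. We show that every compact Riemannian complex has arbitrarily fine triangulations of this kind with uniform quality (Theorem~\ref{riemannian}). The proof borrows the mixed complex of Edelsbrunner \cite{Edelsbrunner}, the chart-by-chart method of triangulating manifolds \cite{Munkres}, induction over skeleta as in Gromov's $h$-principle \cite{Gromov}, and Morse theory \cite{Milnor}. Its key step is that one can pass, within a single well-centered mesh, from any such mesh to any well-centered refinement of it (Lemma~\ref{transition}).

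Section~\ref{sec:pattern} reduces Theorem~\ref{main} to geometry and gives its statistical consequences. Sections~\ref{sec:centered}--\ref{sec:existence} contain the construction, with two auxiliary proofs deferred to the Appendix.

\section{Pattern and center}\label{sec:pattern}

In this section $\langle x,z\rangle=x^TCz$, and orthogonality and $|\cdot|$ refer to this inner product. Let $\Sigma$ be a complete simplicial fan, that is, a face-to-face decomposition of $\R^p$ into finitely many simplicial cones. Let $f$ be linear on each cone of $\Sigma$. The \emph{center} of $\sigma\in\Sigma$ is the vector $o_\sigma\in\spn\sigma$ with $f=\langle o_\sigma,\cdot\rangle$ on $\sigma$.

\begin{definition}
The function $f$ is \emph{$C$-centered} on $\Sigma$ if $o_\sigma\in\ri\sigma$ for every $\sigma\in\Sigma$.
\end{definition}

The centers depend continuously on $C$, so this condition is open in $C$.

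\begin{lemma}\label{centerIC}
A $C$-centered $f$ is a polyhedral penalty, positive away from $0$, whose sets of constant pattern are the sets $\ri\sigma$. For $\beta\in\ri\sigma$ we have $Co_\sigma\in\ri\partial f(\beta)$. In particular, \eqref{IC} holds everywhere.
\end{lemma}
\begin{proof}
If $\tau$ is a facet of $\sigma$, then $o_\sigma-o_\tau$ is nonzero, orthogonal to $\tau$, and points into $\sigma$. Hence $f$ has a strictly convex bend across every wall between two full-dimensional cones. So $f$ is convex, and these cones are its maximal domains of linearity.

For $\beta\in\ri\sigma$ put $q(u)=f'(\beta;u)-\langle o_\sigma,u\rangle$. This function descends to $\R^p/\spn\sigma$ and is linear on the cones of the quotient fan. The rays of that fan are spanned by the vectors $u=o_\kappa-o_\sigma$, where $\sigma$ is a facet of $\kappa$, and $q(u)=|u|^2>0$ for each of them. Thus $q>0$ off $\spn\sigma$, which says that $Co_\sigma\in\ri\partial f(\beta)$. The case $\sigma=\{0\}$ gives positivity.
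\end{proof}

\begin{theorem}\label{fan}
For every positive definite $C$ and every finite set of hyperplanes through $0$, there is an even $C$-centered function on a complete simplicial fan in which each of these hyperplanes is a union of cones.
\end{theorem}

Theorem~\ref{fan} is proved in Section~\ref{sec:sphere}.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $h=\max_iv_i^T\beta$ with distinct $v_i$. Let $f_0$ be given by Theorem~\ref{fan} for the hyperplanes $(v_i-v_j)^T\beta=0$. Then $I_h$ is constant on each $\ri\sigma$, and $h$ is linear on each $\sigma$. Since $f_0$ bends strictly across each of the finitely many walls, $\tilde h=af_0-h$ is convex and nonnegative for large $a$. Apply Lemma~\ref{centerIC} to $f=af_0$.
\end{proof}

\subsection{Pattern recovery}

There are finitely many patterns, so the norm of Theorem~\ref{main} satisfies \eqref{recovery} with one constant $c$ for all $\beta^0$. It can also be selected from the design, without knowledge of $C$.

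\begin{corollary}\label{unknown}
For every polyhedral penalty $h$ there is a rule assigning a polyhedral norm $f$ to the matrix $C_n=X^TX/n$ with the following property. For every $C$ and every noise variance there are $a,c>0$ such that the estimator \eqref{estimator} satisfies
\[
\liminf_{n\to\infty}\mathbb P[I_h(\hat\beta_n)=I_h(\beta^0)]\ge1-ae^{-c\alpha^2}\qquad\text{for all }\beta^0\in\R^p,\ \alpha>0 .
\]
\end{corollary}
\begin{proof}
Cover the positive definite matrices by a locally finite family of compact balls $B_j$, so small that some $f_j$ satisfies Theorem~\ref{main} throughout $B_j$. Choose $f_j$ for the first $j$ with $C_n\in B_j$, and any polyhedral norm if $C_n$ is singular. Since $C_n\to C$, with probability tending to one the chosen index is among the finitely many $j$ with $C\in B_j$. Apply \eqref{recovery} to each of these and take a union bound.
\end{proof}

The two-step proximal method of \cite[Theorem 3.10]{HWBK} requires \eqref{IC} with $C=\mathbb I$, which excludes penalties such as the standard Fused Lasso. With the norm of Theorem~\ref{main} for $C=\mathbb I$, that method recovers the patterns of any polyhedral penalty.

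\subsection{Regularization path}

The Lasso path can have exponentially many pieces \cite{MY}. Nested paths are known for special penalties under orthogonal designs; see \cite{Bach}. For our norms the next result applies whenever $C_n$ is close to $C$.

\begin{corollary}
If $f$ is $C_n$-centered, then for every $y$ the path $\alpha\mapsto\hat\beta_n$ is piecewise linear with at most $p$ breakpoints, and the pattern spaces decrease along it.
\end{corollary}
\begin{proof}
Use the inner product of $C_n$. The estimator minimizes $|\beta-z|^2/2+tf(\beta)$, where $z$ is the least squares estimate and $t=\alpha/\sqrt n$. Start from $\beta(0)=z$ and move with velocity $-o_\sigma$ while in $\ri\sigma$. Unless $\sigma=\{0\}$, this reaches a proper face of $\sigma$ in finite time. The point $\beta(t)$ lies in every cone $\sigma$ visited so far, so $C_no_\sigma\in\partial f(\beta(t))$ for all of them. Integrating gives the optimality condition $C_n(z-\beta(t))\in t\,\partial f(\beta(t))$.
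\end{proof}

\section{Centered subdivisions}\label{sec:centered}

On a small part of the sphere, centeredness becomes an affine condition. A \emph{Euclidean complex} is a finite simplicial complex whose simplices carry Euclidean metrics that agree on common faces.

\begin{definition}
A \emph{centered subdivision} $M$ is a face-to-face subdivision into convex polytopes, called cells, together with a function $\psi$ such that on every cell $\sigma$, of every dimension,
\begin{equation}\label{psi}
\psi(x)=|x-c_\sigma|^2+w_\sigma,\qquad c_\sigma\in\ri\sigma .
\end{equation}
We call $c_\sigma$ the center and $w_\sigma$ the weight of $\sigma$.
\end{definition}

If $\tau$ is a proper face of $\sigma$, written $\tau<\sigma$, then $c_\tau$ is the orthogonal projection of $c_\sigma$ onto $\aff\tau$. Along a chain of cells, the successive differences of the centers are therefore pairwise orthogonal. On a simplex, arbitrary values at the vertices extend uniquely to a function $|x-c|^2+w$ with $c$ in the affine hull. Hence, for triangulations, being centered is an open condition on the vertices, the values and the metric.

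This section describes three operations on centered subdivisions. They act cell by cell, so they also apply to infinite subdivisions. Every threshold for a ``small'' parameter is uniform when the cells, with their centers and weights, range over a compact family.

\subsection{Starring}

Let $L$ be a subcomplex of $M$, and fix an integer $D$ larger than all dimensions under consideration. \emph{Starring outside $L$} keeps the cells of $L$ and replaces the others by
\[
\operatorname{conv}(\tau\cup\{c_{\sigma_1},\dots,c_{\sigma_r}\}),\qquad \tau<\sigma_1<\dots<\sigma_r,\quad\sigma_i\notin L,
\]
where $\tau\in L$ or $\tau=\emptyset$. Put $\gamma_\sigma=0$ for $\sigma\in L$ and $\gamma_\sigma=\epsilon^{D-\dim\sigma}$ otherwise. We keep $\psi$ on $L$ and assign the value $w_\sigma+\gamma_\sigma$ to each new vertex $c_\sigma$.

\begin{lemma}\label{star}
For small $\epsilon>0$ this is a centered subdivision. The center of a new cell gives barycentric weight $1-O(\epsilon)$ to its last vertex $c_{\sigma_r}$.
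\end{lemma}
\begin{proof}
A new cell is an iterated pyramid, so the values extend uniquely to a function $|x-c|^2+w$, and the extensions agree on common faces. Relabel the chain as $\sigma_0<\dots<\sigma_r$, with $\sigma_0=\tau$ if $\tau\ne\emptyset$. The simplex $O$ spanned by the $c_{\sigma_j}$ is orthogonal and complementary to $\tau$ in the cell, and meets it at $c_\tau$. Thus $c\in\aff O$. Write
\[
x=c_{\sigma_0}+\sum_{j=1}^ru_j(c_{\sigma_j}-c_{\sigma_{j-1}}),\qquad \ell_j=|c_{\sigma_j}-c_{\sigma_{j-1}}|,\qquad \Delta_j=\gamma_{\sigma_j}-\gamma_{\sigma_{j-1}} .
\]
Up to a constant, the new function on $O$ is $\sum_j[\ell_j^2(1-u_j)^2+\Delta_ju_j]$. Its minimizer is $u_j=1-\Delta_j/(2\ell_j^2)$. Since $0<\Delta_j\le\epsilon$ and $\Delta_j/\Delta_{j+1}=O(\epsilon)$, we get $1>u_1>\dots>u_r>0$. So $c$ lies in $\ri O$, and hence in the relative interior of the cell. Its last barycentric weight is $u_r$.
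\end{proof}

Taking for $L$ the simplices of $M$, we can \emph{triangulate} $M$ without changing any of its simplices.

\subsection{Mixing}

Let $M'$ be a centered subdivision that refines $M$. No relation between their functions is assumed. Let $S$ and $S'$ be obtained by starring all cells of $M$ and $M'$, with parameters $\epsilon,\epsilon'$ and functions $\psi_S,\psi_{S'}$. We say that $e\in S$ and $e'\in S'$ form a \emph{pair} if $e=\operatorname{conv}\{c_{\sigma_0},\dots,c_{\sigma_r}\}$ with $\sigma_0<\dots<\sigma_r$, and $e'\subset\sigma_0$. The simplices of a pair are orthogonal. Let $\Gamma$ be the union of the sets $e\times e'$ over all pairs.

\begin{lemma}\label{mix}
For $0<s<1$, the sets $(1-s)e+se'$, over all pairs, form a centered subdivision $M_s$ refining $M$, with
\begin{equation}\label{mixpsi}
\psi((1-s)b+sz)=(1-s)^2\psi_S(b)+s^2\psi_{S'}(z),\qquad(b,z)\in\Gamma .
\end{equation}
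\end{lemma}
\begin{proof}
Fix $\sigma\in M$ and put the origin at $c_\sigma$. We claim that for each face $\tau$, the functional $\langle c_\tau,\cdot\rangle$ is maximized over $\sigma$ exactly on $\tau$. Let $\kappa$ be a face of $\sigma$ having $\tau$ as a facet. Then $c_\kappa$ is orthogonal to $\kappa$, and $c_\tau-c_\kappa$ is an outer normal of $\tau$ in $\kappa$. So the functional is constant on $\tau$ and smaller on $\kappa\setminus\tau$. These faces $\kappa$ generate the tangent cone of $\sigma$ at $\tau$, which proves the claim.

It follows that for $b\in\ri e$, the functional $\langle b,\cdot\rangle$ is maximized exactly on the first cell $\sigma_0$ of the chain of $e$. Thus, for $b,z\in\sigma$, we have $(b,z)\in\Gamma$ if and only if $b$ lies in the normal cone of $\sigma$ at $z$. In particular
\begin{equation}\label{monotone}
\langle b-\tilde b,z-\tilde z\rangle\ge0\qquad\text{for }(b,z),(\tilde b,\tilde z)\in\Gamma\cap(\sigma\times\sigma).
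\end{equation}
Hence $(b,z)\mapsto(1-s)b+sz$ is injective on $\Gamma\cap(\sigma\times\sigma)$.

To see that it is onto $\sigma$, let $sz$ be the point of $s\sigma$ nearest to $x\in\sigma$, and put $b=(x-sz)/(1-s)$. Then $b$ is normal to $\sigma$ at $z$, and we must show $b\in\sigma$. If $b\neq0$, choose $t>0$ with $tb$ in a facet $\tau$. By the preceding paragraph $z\in\tau$. So $\langle z,c_\tau\rangle=|c_\tau|^2\ge\langle x,c_\tau\rangle$. This gives $\langle b,c_\tau\rangle\le|c_\tau|^2$, hence $t\ge1$.

These bijections agree on the faces of $\sigma$, so we obtain a subdivision. By orthogonality, \eqref{mixpsi} has the form \eqref{psi} with center $(1-s)c_e+sc_{e'}$.
\end{proof}

As $s\to0$ the subdivision $M_s$ collapses to $S$, and as $s\to1$ to $S'$. The next operation performs the collapse on only a part of the complex.

\subsection{Switching}

Let $L$ be a subcomplex of $M$. Let $\mu$ be affine on the simplices of $S$, with $\mu(c_\sigma)=0$ for $\sigma\in L$ and $\mu(c_\sigma)=\eta/(1-\eta)$ otherwise. Put $s(b)=\mu(b)/(1+\mu(b))\in[0,\eta]$.

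\begin{lemma}\label{switch}
Choose $\epsilon'$, $\epsilon$ and $\eta$ small, in this order. Then the images of the pairs under $(b,z)\mapsto(1-s(b))b+s(b)z$ form a centered subdivision refining $M$, with vertex values given by \eqref{mixpsi}. It equals $S$ where $s=0$ and $M_\eta$ where $s=\eta$.

The same holds with the roles of $(S,b,\epsilon)$ and $(S',z,\epsilon')$ exchanged and $L$ a subcomplex of $M'$. It then joins $S'$ to $M_{1-\eta}$.
\end{lemma}
\begin{proof}
Work in a cell $\sigma\in M$. Let $x,\tilde x$ be the images of $(b,z),(\tilde b,\tilde z)$. As $s$ has Lipschitz constant $O(\eta)$, \eqref{monotone} gives
\[
\langle x-\tilde x,b-\tilde b\rangle\ge(1-O(\eta))|b-\tilde b|^2 .
\]
So $x$ determines $b$, and also $z$ when $s(b)>0$.

For surjectivity, let $x\in\sigma$. If $s(x)=0$, take $b=x$. Otherwise write $x=(1-t)b_t+tz_t$ by Lemma~\ref{mix}. The point $b_t$ is continuous in $t$ and tends to $x$ as $t\to0$. Hence $s(b_t)=t$ for some $t\in(0,\eta]$.

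Now fix a pair $(e,e')$. Let $e_0,e_1$ be the faces of $e$ on which $s=0$ and $s=\eta$. If $e_1=\emptyset$, the image is $e$ and nothing changes. Otherwise, since $\mu$ is affine on $e$, the image is
\[
Q=\operatorname{conv}(e_0\cup R),\qquad R=(1-\eta)e_1+\eta e' .
\]
Let $V$ be the linear space parallel to $e'$, let $\pi$ be the orthogonal projection onto $V$, and put the origin in $e$, so that $\pi e=0$. Projecting $Q$ along $V$ gives a simplex whose vertices are within $O(\eta)$ of those of $e$. So $Q$ is the join of $e_0$ and $R$, and its faces are images of pairs. We therefore have a subdivision, and the vertex values extend uniquely to a function $\psi=|x-c|^2+w$ on $Q$.

Restricting $\psi$ to $R$ shows that $\pi c=\eta\,\pi c_{e'}$. The function $\psi-|\pi(x-c)|^2$ descends to the projected simplex, with vertex values within $O(\eta)$ of those of $\psi_S$. So the projection of $c$ has barycentric coordinates within $O(\eta)$ of those of $c_e$, and they are positive. Let $T$ be their sum over $e_1$. Since $L$ is a subcomplex, $e_1$ contains the last vertex of $e$, and Lemma~\ref{star} gives $T=1-O(\epsilon)-O(\eta)$. The fiber of $Q$ over the projection of $c$ is $\eta T\,\pi e'$. Therefore $c\in\ri Q$ if $\pi c_{e'}/T\in\ri\pi e'$. This holds for $T$ close to one, because $c_{e'}$ was fixed before $\epsilon$ and $\eta$.

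The argument uses only Lemma~\ref{star}, Lemma~\ref{mix}, \eqref{monotone} and the orthogonality of pairs. These are symmetric in $S$ and $S'$.
\end{proof}

\section{Fine meshes}\label{sec:fine}

We now let the cells shrink, so that the metric and the parameter $s$ can vary slowly from cell to cell.

A \emph{model} is a set $E=\R^j\times\bigcup_{I\in\mathcal I}[0,\infty)^I\subset\R^N$, where $\mathcal I$ is a family of sets of coordinates that is closed under taking subsets. Its \emph{strata} are the sets $\R^j\times(0,\infty)^I$. A \emph{Riemannian complex} $Y$ is a metrizable space with charts onto open subsets of models. The transition maps locally preserve strata and are smooth on their closures. Each closed stratum carries a continuous Riemannian metric $g$, and these metrics agree on common faces. Examples are Euclidean complexes, spherical complexes, manifolds with corners, and their products.

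The scale $\delta$ runs through $1,1/2,1/3,\dots$. Suppose $\delta_k\to0$ and $x_k\to x$ in a chart. Along a subsequence, $(E-x_k)/\delta_k$ converges to a translate of a model. With the constant metric $g(x)$, we call this limit a \emph{blow-up}.

\begin{definition}
A \emph{fine mesh} on $Y$ is a family of partially ordered sets $P_\delta$, whose elements $\sigma$ (cells) carry centers $c_\sigma\in Y$ and weights $w_\sigma\in\R$, with the following properties.
\begin{itemize}
\item[i)] Comparable cells have centers at distance $O(\delta)$, uniformly on compact sets.
\item[ii)] Every sequence $(\delta_k,x_k)$ as above has a subsequence along which $P_{\delta_k}$ converges to a locally finite centered subdivision of the blow-up.
\end{itemize}
Convergence means that on each bounded region the cells eventually correspond bijectively to those of the limit, respecting order and strata, and that $(c_\sigma-x_k)/\delta_k$ and $w_\sigma$ converge.
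\end{definition}

The definition does not depend on the chart. We identify two meshes with the same cells if their centers differ by $o(\delta)$ and their weights by $o(1)$. A mesh \emph{near} a set is a mesh on a neighborhood of it. We say that $M'$ \emph{refines} $M$ if each cell of $M'$ is assigned a cell of $M$ which, in every blow-up, becomes the smallest cell containing it. We use four facts, always over compact sets.

\medskip\noindent\textbf{(F1) Uniformity.} The cells of all limits, with their centers and weights, lie in a compact family. Indeed, a sequence of such cells can be approximated by cells of $P_{\delta_k}$ with $\delta_k\to0$, and ii) provides a convergent subsequence.

\medskip\noindent\textbf{(F2) Stability.} A simplicial fine mesh is determined by its simplices and by the positions and weights of its vertices. It remains a fine mesh under sufficiently small changes of the metric, of these weights, and of these positions (within their strata, in units of $\delta$). For small $\delta$, its simplices, drawn straight in a chart, form a triangulation.

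To see this, move the vertices of a limit slightly within their strata. The induced piecewise affine map preserves each closed stratum, and there it differs from the identity by a bounded map with small Lipschitz constant. It is therefore a homeomorphism. Centeredness persists because it is an open condition, uniformly by (F1).

\medskip\noindent\textbf{(F3) Local operations.} The operations of Section~\ref{sec:centered} apply to fine meshes. The new partial order is determined combinatorially. Each new center is a convex combination of old ones, and its coefficients and its weight depend continuously on the data in one cell of $M$. We compute them from an exact configuration within $o(1)$ of that data, and form the combination in any chart. This commutes with taking blow-ups. The parameters $s,\epsilon,\epsilon'$ may be continuous functions on $Y$, since these are constant in a blow-up.

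\medskip\noindent\textbf{(F4) Products and unions.} If $g$ is multiplied by a positive continuous function, we multiply the weights by it and keep the centers. Suppose that the factors of $Y_1\times Y_2$ are orthogonal, and that each has a fine mesh for its metric, with fixed cells and with data depending continuously on the other coordinate, uniformly in $\delta$. Then the products of cells, with weights added, form a fine mesh, since its limits are orthogonal products. On an interval we often use a \emph{grid} with spacing $\delta(1+o(1))$ and weight $0$ at the nodes. Finally, meshes on pieces of $Y$ that agree on common faces form a mesh on the union.

\subsection{Transition to a refinement}

\begin{lemma}\label{transition}
Let $M$ be a fine mesh near a compact set $Z$, let $\chi:Y\to[0,1]$ be continuous, and let $M'$ refine $M$ near $Z\cap\operatorname{supp}\chi$. There is a fine mesh $T(M,M',\chi)$ near $Z$ that refines $M$, equals $M$ where $\chi<1/7$, and equals $M'$ where $\chi>6/7$.

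The construction is local and commutes with restriction to closed unions of strata. Its parameters, and a compact family containing its limit cells, depend on $M$ and $M'$ but not on $\chi$.
\end{lemma}
\begin{proof}
Choose $\epsilon_1$, $\epsilon_2$ and $\eta$ small, in this order. As $\chi$ increases, we pass through
\[
M,\quad S,\quad M_\eta,\quad M_{1-\eta},\quad S',\quad M' .
\]
At $\chi=1/7$ we pass from $M$ to $S$ by starring, with parameter $\epsilon_2$, outside the subcomplex of cells whose vertices all satisfy $\chi\le1/7$. At $\chi=2/7$ we apply Lemma~\ref{switch} with the analogous subcomplex. On $3/7\le\chi\le4/7$ we use Lemma~\ref{mix}, letting $(s,\epsilon,\epsilon')$ move linearly in $\chi$ from $(\eta,\epsilon_2,\epsilon_1)$ to $(1-\eta,\epsilon_1,\epsilon_2)$. At $\chi=5/7$ and $\chi=6/7$ we apply the second part of Lemma~\ref{switch} and Lemma~\ref{star}, with the subcomplexes of $M'$ whose vertices satisfy $\chi\ge5/7$ and $\chi\ge6/7$.

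Every limit is one of the centered subdivisions of Section~\ref{sec:centered}, with parameters in a fixed compact set. The assertions follow from (F1) and (F3).
\end{proof}

\subsection{Extension and uniqueness}

In this subsection we assume the following statement, which is proved by induction in Section~\ref{sec:existence}.

\medskip\noindent\textbf{Hypothesis $H(m)$.} \emph{Every Euclidean complex of dimension at most $m$ has a centered subdivision.}

\medskip
An \emph{arrangement} will mean a locally finite, $\Z^N$-periodic family $\mathcal H$ of rational hyperplanes in $\R^N$ that includes the coordinate hyperplanes. Given finitely many rational simplices, there is an arrangement in which all their integer translates are unions of cells.

\begin{lemma}\label{chart}
Assume $H(m)$ and $\dim Y\le m$. Let $Z$ be a compact polyhedron in a chart and let $\mathcal H$ be an arrangement. Then some fine mesh near $Z$ refines the cells of $\delta\mathcal H$.
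\end{lemma}
\begin{proof}
Fix $x\in Z$. Take the union of the linear spans of the strata whose closures contain $x$, with the constant metric $g(x)$ and the cells of $\mathcal H$, and divide by $\Z^N$. After two barycentric subdivisions this is a Euclidean complex of dimension at most $m$. By $H(m)$ and Lemma~\ref{star} it has a centered triangulation. By openness we can move its vertices, within their cells, to rational points. Lift the triangulation to $E$ and scale it by $\delta$. By openness in the metric, this is a fine mesh on a neighborhood of $x$, and it refines $\delta\mathcal H$.

Now use induction on $r=\dim Z$, the empty case being trivial. Triangulate $Z$ so finely that each $r$-simplex $Z_i$ has such a periodic mesh $M_i$ near it. Enlarge $\mathcal H$ to an arrangement $\mathcal H'$ whose cells, scaled by $\delta$, refine all the $M_i$. By induction, some fine mesh $M'$ near the $(r-1)$-skeleton refines $\delta\mathcal H'$. Choose $\chi$ equal to $1$ near this skeleton and supported in the domain of $M'$. The compact sets $Z_i\cap\{\chi\le0.9\}$ are disjoint. Use $T(M_i,M',\chi)$ on disjoint neighborhoods of them, and $M'$ on $\{\chi>6/7\}$.
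\end{proof}

\begin{proposition}\label{extension}
Assume $H(m)$ and let $Y$ be compact, of dimension at most $m$.
\begin{itemize}
\item[i)] A fine mesh given near a closed set $Z_0$ agrees near $Z_0$ with a fine mesh on $Y$. In particular, $Y$ has a fine mesh.
\item[ii)] Let $A,B$ be simplicial fine meshes on $Y$ and let $u>0$ be continuous on $Y$. For every $l>0$, the complex $Y\times[0,l]$ with metric $g+u^2dt^2$ has a simplicial fine mesh with ends $A$ and $B$. Its limit cells lie in a compact family independent of $l$.
\end{itemize}
\end{proposition}
\begin{proof}
Both parts use the following \emph{replacement} near a compact set $Z$ in a chart. Let $\chi=1$ near $Z$ and $\chi_1=1$ near $\operatorname{supp}\chi$, with both cutoffs compactly supported in the chart. Let $A$ be a mesh that is simplicial in the chart. Move each vertex $v$ to $v+\chi_1(v)(\hat v-v)$, where $\hat v$ is a nearest point of $(\delta/q)\Z^N$ in the stratum of $v$. For a large fixed integer $q$ the result $\hat A$ is a fine mesh, by (F2).

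Near $\operatorname{supp}\chi$, the rescaled simplices of $\hat A$ are integer translates of finitely many rational simplices. By Lemma~\ref{chart}, some fine mesh $M'$ near $\operatorname{supp}\chi$ refines $\hat A$ wherever the latter is defined. Form $T(\hat A,M',\chi)$, continue it by $M'$ near $Z$, and triangulate in the chart. The new mesh is defined also near $Z$, and it equals $A$ outside the chart.

i) Let $W$ be a compact neighborhood of $Z_0$ in the domain of the given mesh. Cover the closure of $Y\setminus W$ by compact sets $Z_1,\dots,Z_k$ lying in charts whose closures avoid $Z_0$. Star the mesh outside a small neighborhood of $Z_0$, so that it is simplicial in these charts. After the replacements near $Z_1,\dots,Z_i$, it is defined near $W\cup Z_1\cup\dots\cup Z_i$.

ii) Cover $Y$ by compact sets $Z_1,\dots,Z_k$ in charts. Perform each replacement on $A$ and $B$ simultaneously, with the same cutoffs and parameters and with one $M'$ refining both. Afterwards the two meshes agree near $Z_i$. By locality they still agree near $Z_1,\dots,Z_{i-1}$. So after $k$ steps they are equal.

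Each step is realized by a mesh on the product of $Y$ with an interval. For the motion of the vertices, multiply $\chi_1$ by a continuous function $\zeta(t)$ going from $0$ to $1$, and take the product with a grid $G$, by (F4). For the transition, use $T(\hat A\times G,M'\times G,\zeta\chi)$. This is allowed, since Lemma~\ref{transition} holds in every dimension. Triangulating this mesh leaves its first end unchanged and triangulates its last end. Concatenate the steps for $A$ and the reversed steps for $B$. The length $l$ affects only the cutoffs $\zeta$, which gives the last assertion.
\end{proof}

\section{Existence in every dimension}\label{sec:existence}

To pass from $H(d-1)$ to $H(d)$, we sweep a complex by hypersurfaces orthogonal to all of its faces. Proposition~\ref{extension} handles the sweep away from critical points. At a saddle, the problem reduces to lower-dimensional meshes and one planar pentagon. The next two lemmas are proved in the Appendix.

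\begin{lemma}\label{morse}
Every Euclidean complex $K$ carries a function $\varphi$, smooth on each closed simplex, whose gradient is tangent to all faces and has finitely many zeros. Near each zero, $K$ is an orthogonal product of cones $E_1\times E_2$, and $\varphi=\mathrm{const}+r_2^2-r_1^2$, where $r_i$ is the distance to the apex in $E_i$.
\end{lemma}

\begin{lemma}\label{pentagon}
A planar pentagon with smooth sides and right angles, two of whose adjacent sides are straight, has a fine mesh.
\end{lemma}

\subsection{The induction step}

\begin{proposition}\label{step}
For $d\ge1$, $H(d-1)$ implies $H(d)$.
\end{proposition}
\begin{proof}
Let $K$ have dimension at most $d$, and take $\varphi$ from Lemma~\ref{morse}. Away from critical points, the level sets are Riemannian complexes of dimension at most $d-1$. The gradient flow preserves all faces. It gives product coordinates in which $t=\varphi$ and the metric is $g_t+u(x,t)^2dt^2$.

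Call a critical point an \emph{extremum} if $E_1$ or $E_2$ is a point, and a \emph{saddle} otherwise. After rescaling the metric and $\varphi$, the local form of $\varphi$ holds on disjoint neighborhoods $\{r_1,r_2\le3\}$. We first construct a fine mesh on $K$ minus small balls around the extrema.

\medskip\noindent\emph{Step 1: near a critical level, away from the critical points.}
Suppose the critical value is $0$. At each saddle of this level, both $E_i$ have dimension at most $d-1$. Fix fine meshes on their unit spheres $L_1,L_2$, by Proposition~\ref{extension}. Let $Y$ be the level set, with the extrema and the sets $\{r_1=r_2<1\}$ removed.

Near its boundary, $Y$ is $[1,2]\times L_1\times L_2$, with first coordinate $r=r_1=r_2$. For each $g_t$ the three factors are orthogonal, and their metrics change only by scalar functions. So the product of a grid with the two fixed meshes is a fine mesh for each $g_t$. Star it where $r>4/3$. The weights depend continuously on $t$, and the vertices do not move.

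For $t=0$, extend this mesh from $\{r\le5/3\}$ to $Y$ by Proposition~\ref{extension}, and triangulate the new part. For small $t$, interpolate the vertex weights on $3/2\le r\le5/3$ between those for $t$ and those for $0$, and use the latter on the rest of $Y$. By (F2) there is $c>0$ such that this gives a continuous family of fine meshes $A(t)$ on $(Y,g_t)$ for $|t|\le c$. On the boundary, $A(t)$ is the product mesh of $L_1\times L_2$. We take $c<1$ and smaller than half of every gap between critical values.

\medskip\noindent\emph{Step 2: the saddles.}
Near a saddle, the flow preserves $r_1r_2$. So $\{|\varphi|\le c\}$ consists of $Y\times[-c,c]$, a ball at each extremum, and at each saddle the block
\[
\{r_1r_2\le1,\ |r_2^2-r_1^2|\le c\}.
\]
We straighten the level curves $\varphi=\pm c$ near the axes of the $(r_1,r_2)$-quadrant. Add to $\varphi$ the term $r_1^2\zeta_1(r_1/\rho)\zeta_2(r_2)$ and subtract its mirror image. Here $\zeta_1$ is a smooth cutoff equal to $1$ on $[0,2]$, and $\zeta_2$ is a smooth bump equal to $1$ near $\sqrt c$. The change has $C^1$-norm $O(\rho)$ and is supported in $\{r_1r_2<1\}$, away from the saddle. For small $\rho$ it creates no critical points, and the gradient stays tangent to all faces.

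The lines $r_1=\rho$ and $r_2=\rho$ now cut the planar picture of the block into four parts: the square $[0,\rho]^2$, the rectangles $[0,\rho]\times J$ and $J\times[0,\rho]$ with $J=[\rho,\sqrt c]$, and a right-angled pentagon $\Omega$. The sides of $\Omega$ are two segments, two level curves and one flow line. With $B_i$ the ball of radius $\rho$ in $E_i$, the block is the union of
\[
B_1\times B_2,\qquad B_1\times J\times L_2,\qquad J\times L_1\times B_2,\qquad \Omega\times L_1\times L_2 .
\]
In each piece the factors are orthogonal, and the metric of $L_i$ is multiplied by $r_i^2$.

Mesh $\Omega$ by Lemma~\ref{pentagon}, in the same way at all saddles of the level. Give the two copies of $J$ the meshes of the corresponding straight sides. Extend the mesh of $L_i$ to a collar in $B_i$ by a radial grid, and then to $B_i$ by Proposition~\ref{extension}. The four product meshes agree on common faces.

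The flow line side of $\Omega$ induces a mesh of $[-c,c]$. Its product with $A(t)$ is a mesh of $Y\times[-c,c]$, by (F4), which agrees with the blocks. Discard the open balls at the extrema, give their boundary spheres arbitrary fine meshes, and triangulate everything.

\medskip\noindent\emph{Step 3: the regular levels.}
Take a simplicial fine mesh on a regular level. By (F2) and (F4), the flow carries it to a fine mesh on all levels in an open interval, and to a product mesh on every slab within that interval. Do this for the boundary levels of Step 2, and for an arbitrary mesh on each level between the critical slabs. Finitely many of these intervals cover the remaining values of $\varphi$.

It remains to change from one mesh to the next at a level $t_0$ in the overlap of two intervals. Apply Proposition~\ref{extension} ii) on $[t_0,t_0+l]$ with the metric $g_{t_0}+u(x,t_0)^2dt^2$. The true metric converges to this one as $l\to0$, while the limit cells stay in a fixed compact family. So for small $l$ the mesh is fine for the true metric, by (F2). We have meshed $K$ minus the balls, and we triangulate the result.

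\medskip\noindent\emph{Step 4: the extrema.}
For small $\delta$, draw the simplices straight in $K$ and put $\psi(v)=\delta^2w_v$ at the vertices. Each simplex then has size of order $\delta$ and contains its center, at distance at least $c_0\delta$ from its relative boundary, for a fixed $c_0>0$.

Consider a removed ball with center $a$ and radius $R$. The simplices with vertices on its boundary sphere project radially to a triangulation of that sphere, by (F2). They bound a star-shaped region, which is triangulated by the pyramids over them with apex $a$. The other simplices triangulate the rest of $K$, as one sees by prolonging the mesh radially a little into the balls and applying (F2).

Put $\psi(a)=(1-2\theta)R^2$. Let $\tau$ be the base of a pyramid, $z$ its center, and $m$ the projection of $a$ onto $\aff\tau$. Then $m$ is the circumcenter of $\tau$, so $|z-m|=O(\delta)$. The center of the pyramid has the form $z+T(a-m)$, and evaluation at $a$ gives $\psi(a)=(1-2T)R^2+O(\delta^2)(1+|T|)$. So $T=\theta+O(\delta^2)$. Since
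\[
z+T(a-m)=Ta+(1-T)\Big(z+\frac{T}{1-T}(z-m)\Big),
\]
the center is interior if first $\theta>0$ and then $\delta$ are small. This is a centered subdivision of $K$.
\end{proof}

Since $H(0)$ is trivial, $H(m)$ holds for all $m$. Proposition~\ref{extension} and Lemma~\ref{star} give the following.

\begin{theorem}\label{riemannian}
Every compact Riemannian complex has a simplicial fine mesh.
\end{theorem}

\subsection{From the sphere to the penalty}\label{sec:sphere}

\begin{proof}[Proof of Theorem~\ref{fan}]
Use the inner product $x^TCz$. Add the coordinate hyperplanes to the given ones, and take a centrally symmetric barycentric subdivision of the resulting fan. This makes the unit sphere a Riemannian complex. Apply Theorem~\ref{riemannian} to its quotient by $x\mapsto-x$, and lift the mesh. By (F2), used in central projection charts, for small $\delta$ the cones over the simplices form a symmetric complete simplicial fan $\Sigma$ that refines the given one.

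Let $f$ be linear on the cones of $\Sigma$, with $f(v)=1-\delta^2w_v/2$ at each vertex $v$. Let $\sigma$ be a cone, generated by vertices $v_0,\dots,v_r$, and let $\tau$ be their convex hull. Let $|x-z|^2+w$, with $z\in\aff\tau$, take the values $\delta^2w_{v_i}$ at the $v_i$. By (F1), $z$ lies in $\tau$ at distance at least $c_0\delta$ from its relative boundary, and $w=O(\delta^2)$. As $|v_i|=1$,
\[
\langle z,v_i\rangle=\kappa-\delta^2w_{v_i}/2,\qquad\kappa=(1+|z|^2+w)/2=1+O(\delta^2).
\]
Let $m$ be the projection of $0$ onto $\aff\tau$, so that $\langle m,v_i\rangle=|m|^2=1+O(\delta^2)$. Then
\[
o_\sigma=z+\gamma m,\qquad\gamma=(1-\kappa)/|m|^2=O(\delta^2).
\]
The point $o_\sigma/(1+\gamma)$ lies in $\aff\tau$, within $O(\delta^2)$ of $z$. For small $\delta$ it therefore lies in $\ri\tau$, and $o_\sigma\in\ri\sigma$.
\end{proof}

\section{Examples}

\begin{example}[Lasso]\label{ex:lasso}
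The new patterns in Theorem~\ref{main} cannot be avoided. Let $p=3$ and let all correlations equal $-1/3$, so that $C^{-1}$ is proportional to $\mathbb I+\mathbf 1\mathbf 1^T$. A polyhedral penalty whose patterns are the sign vectors has the form $\sum_i(a_i\beta_i^++b_i\beta_i^-)$. At $\beta^0=(0,-1,-1)$, condition \eqref{IC} asks for $v=(v_1,-b_2,-b_3)$ with $-b_1<v_1<a_1$ and $(C^{-1}v)_1=0$. This forces $2a_1>b_2+b_3$. Summing over the three positions of the zero gives $\sum a_i>\sum b_i$. The opposite signals give $\sum b_i>\sum a_i$. So no such penalty recovers all sign vectors, whereas a polyhedral norm with finer patterns does.
\end{example}

\begin{example}[Fused Lasso on a graph]
Let $C=\mathbb I$ and $h(\beta)=\sum_{i=1}^3a_i|\beta_i-\beta_4|$, the Fused Lasso on a star. At a signal with $\beta_1=\beta_4<\min(\beta_2,\beta_3)$, condition \eqref{IC} reads $2a_1>a_2+a_3$. This inequality and its two permutations are incompatible. Thus the concavification of \cite{HWBK} does not extend even to trees by a choice of weights. Theorem~\ref{main} applies to every graph and to every Generalized Lasso.
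\end{example}

\section{Discussion}

We showed that irrepresentability does not limit which patterns one-step polyhedral regularization can recover in fixed dimension. Every polyhedral system of patterns is a coarsening of one that is recovered in full, for any given positive definite covariance. The resulting norm stays in the class studied in \cite{HWBK}, so the limiting distributions of errors and patterns derived there apply to it.

The result is an existence theorem. We have no useful bound on the number of linear pieces of $f$, or on the constant $c$ in \eqref{recovery} relative to the bias of the estimator. The proof uses very fine meshes, and we do not propose the norms it produces for computation. It remains open how few additional patterns suffice for a given penalty and covariance, and for which of them the completed penalty has a tractable proximal operator.

\begin{thebibliography}{99}
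\bibitem{Bach} F. Bach. Shaping level sets with submodular functions. \emph{Advances in Neural Information Processing Systems} 24, 2011.
\bibitem{BKKS} J. Brandts, S. Korotov, M. K\v r\'\i\v zek and J. \v Solc. On nonobtuse simplicial partitions. \emph{SIAM Review} 51, 2009.
\bibitem{Broadie} M. N. Broadie. A theorem about antiprisms. \emph{Linear Algebra Appl.} 66, 1985.
\bibitem{Dobbins} M. G. Dobbins. Antiprismlessness, or: reducing combinatorial equivalence to projective equivalence in realizability problems for polytopes. \emph{Discrete Comput. Geom.} 57, 2017.
\bibitem{Edelsbrunner} H. Edelsbrunner. Deformable smooth surface design. \emph{Discrete Comput. Geom.} 21, 1999.
\bibitem{FW} K. Fukuda and C. Weibel. $f$-vectors of Minkowski additions of convex polytopes. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{GSST} P. Graczyk, U. Schneider, T. Skalski and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158.
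\bibitem{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{Hadwiger} H. Hadwiger. Ungel\"oste Probleme. \emph{Elem. Math.} 11, 1956.
\bibitem{HWBK} I. Hejn\'y, J. Wallin, M. Bogdan and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
\bibitem{JR} J. Jia and K. Rohe. Preconditioning the Lasso for sign consistency. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{MY} J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. \emph{Proc. ICML}, 2012.
\bibitem{Milnor} J. Milnor. \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
\bibitem{HOT} P. Mullen, P. Memari, F. de Goes and M. Desbrun. HOT: Hodge-optimized triangulations. \emph{ACM Trans. Graph.} 30, 2011.
\bibitem{Munkres} J. R. Munkres. \emph{Elementary Differential Topology}. Princeton University Press, 1966.
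\bibitem{ortho} The orthoscheme dissection of a simplex. arXiv:2612.32687, 2026.
\bibitem{VPF} S. Vaiter, G. Peyr\'e and J. Fadili. Model consistency of partly smooth regularizers. arXiv:1405.1004.
\bibitem{VanderZee} E. VanderZee, A. N. Hirani, D. Guoy and E. A. Ramos. Well-centered triangulation. \emph{SIAM J. Sci. Comput.} 31, 2010.
\bibitem{ZY} P. Zhao and B. Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{Zou} H. Zou. The adaptive Lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A Morse function tangent to the faces}

\begin{proof}[Proof of Lemma~\ref{morse}]
Near a point of an open simplex $\tau$, the complex is the orthogonal product of $\tau$ and a normal cone. Let $\pi_\tau$ be the projection onto $\tau$ and $r_\tau$ the distance to it. We construct $\varphi$ so that near every point of every open simplex $\tau$,
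\begin{equation}\label{adapted}
\varphi=\varphi\circ\pi_\tau+r_\tau^2 .
\end{equation}
Then $\varphi$ is smooth on closed simplices, its gradient is tangent to all faces, and its critical points are those of its restrictions to open simplices.

Near each vertex $v$, put $\varphi=r_v^2$. Suppose that $\varphi$ is defined near the $(j-1)$-skeleton, and let $\tau$ be an open $j$-simplex. By \eqref{adapted}, $\varphi|_\tau$ has no critical points near $\partial\tau$. Extend it, unchanged near $\partial\tau$, to a Morse function on $\tau$ \cite{Milnor}.

At a critical point, choose orthonormal coordinates in which the quadratic part is $\sum\lambda_ix_i^2$, and cut off the higher-order terms in a small ball. Then replace $\lambda_i$ by a nonvanishing function $\lambda_i(|x|)$ that equals $\operatorname{sgn}\lambda_i$ near $0$, equals $\lambda_i$ outside a smaller ball, and has $|r\lambda_i'(r)|$ small. Neither change creates critical points.

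Extend $\varphi$ to a neighborhood of $\tau$ by \eqref{adapted}. This agrees with the earlier definition near each face $\kappa<\tau$, because $\pi_\kappa\pi_\tau=\pi_\kappa$ and $r_\kappa^2=r_\kappa^2\circ\pi_\tau+r_\tau^2$. This completes the induction. At a critical point in $\tau$, let $E_1$ be the span of the negative directions, and let $E_2$ be the product of the span of the positive directions with the normal cone.
\end{proof}

\subsection{The right-angled pentagon}

\begin{proof}[Proof of Lemma~\ref{pentagon}]
We first mesh the regular right-angled hyperbolic pentagon. It consists of five triangles with angles $2\pi/5,\pi/4,\pi/4$. The hyperbolic cosines of their sides are $\cot(\pi/5)=1.376\ldots$ (twice) and $(1+\sqrt5)/2=1.618\ldots$.

Place such a triangle on the hyperboloid $\langle x,x\rangle=-1$ in Minkowski space, with vertices $v_0,v_1,v_2$, and parametrize it by radial projection from their convex hull. At a point $x$ of the hull, the hyperbolic metric is proportional to
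\[
g_x(e,e')=\langle e,e'\rangle+\frac{\langle x,e\rangle\langle x,e'\rangle}{-\langle x,x\rangle},\qquad\text{where }-\langle x,x\rangle\ge1 .
\]
Let $e,e'$ be the two edge vectors leaving a vertex. An edge of hyperbolic length $a$ has Minkowski square $2\cosh a-2$, which gives $\langle e,e'\rangle>0.13$ at all three vertices. All products $\langle v_i,v_j\rangle$ lie in $[-1.62,-1]$, so
\[
\langle x,e\rangle\langle x,e'\rangle\ge-\langle x,e-e'\rangle^2/4\ge-0.62^2/4>-0.1 .
\]
Thus the flat triangle is acute for every $g_x$. Divide it into $\delta^{-2}$ triangles by lines parallel to its sides, with weight $0$ at the vertices. The centers are midpoints and circumcenters, so this is a fine mesh. The five meshes agree on common sides.

The Poincar\'e disc is conformal to the Euclidean plane. Placing a vertex at its center, we obtain by (F4) a planar right-angled pentagon $\Omega_0$ that has a fine mesh and two straight adjacent sides.

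Let $\Omega$ be the given pentagon. Put a small copy of $\Omega_0$ into the corner between its two straight sides. Prolong the side of $\Omega_0$ opposite that corner, at both ends, to a smooth simple arc that ends orthogonally on the two sides of $\Omega$ adjacent to the straight ones. This cuts $\Omega\setminus\Omega_0$ into three right-angled quadrilaterals. Two of them share one side each with $\Omega_0$, and the third has the whole arc as a side.

A right-angled quadrilateral has orthogonal product coordinates. To obtain them, take a function without critical points that is constant on two opposite sides, adjust it near the other two sides so that its gradient is tangent to them, and follow its gradient flow. By (F4), a fine mesh on one side therefore extends to the quadrilateral. Extend the mesh of $\Omega_0$ to the first two quadrilaterals, and then from the arc to the third.
\end{proof}

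\end{document}
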